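# The price of convexity in multiple-instance classification with the Gaussian kernel

Claude

*Autonomous unpublished manuscript*

**Abstract** Doran and Ray showed that no program for multiple-instance (MI) classification with linear hyperplanes is sound, complete, and convex. We show that this obstruction disappears for the Gaussian kernel, and we determine what replaces it. Fix the bandwidth, and require a convex program to represent every consistent hyperplane of margin at least $\gamma$ while admitting only consistent hyperplanes of margin at least $\gamma'$. As $\gamma\to0$, with bags of size at most $m\ge2$, the best possible $\gamma'$ is $\exp(-\Theta(\log^3(1/\gamma)))$ in every fixed dimension $d\ge2$. On the line it is polynomial in $\gamma$. Now suppose that the loss has one term per bag, and that the feasible region and its continuous map to hyperplanes do not depend on the data. In fixed dimension, the optimal $\log(1/\gamma')$ is then $\min\{m^2,(m/\gamma^2)^{1/3},1/\gamma\}$, up to factors polylogarithmic in $m/\gamma$. The lower bounds hold for programs of any size, without complexity assumptions. The matching programs are not claimed to be efficient.

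**Keywords** Multiple-instance learning · Support vector machines · Gaussian kernel · Margin lower bounds

## 1 Introduction

An image may be tagged with the name of an object without any indication of which region shows it. The multiple-instance (MI) framework (Dietterich et al. 1997) describes such data as labeled *bags* of *instances*, where a bag is positive exactly when one of its instances is. Several extensions of the support vector machine (SVM) learn from bags (Andrews et al. 2003; Bunescu and Mooney 2007; Gärtner et al. 2002).

Doran and Ray (2014) organized these methods by three properties. A program is *sound* if its zero-loss solutions give only consistent hyperplanes, *complete* if they give all of them, and *convex* in the usual sense. They proved that the three are incompatible by exhibiting a dataset whose consistent hyperplanes form a disconnected set. Their example uses the linear kernel. Their main experiments use the Gaussian kernel, and for that kernel we show that the three properties are compatible (Theorem 1).

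Does the Gaussian kernel remove the tradeoff? An SVM relies on a large margin as well as on consistency, so we ask how much margin a convex program must give up. For arbitrary programs in fixed dimension $d\ge2$, a margin of $\gamma$ becomes $\exp(-\Theta(\log^3(1/\gamma)))$ (Theorem 2). For programs assembled bag by bag, as most MI SVMs are, the loss passes through three regimes as the bags grow, and it ends exponential in $1/\gamma$ (Theorem 3). All bounds concern worst-case datasets and a fixed bandwidth.

Our proofs reduce both questions to one about ordinary kernel classifiers: how large a norm is needed to represent the union of several classifiers? Arbitrary convex programs must pay for unions of two. Bagwise programs with bags of size $m$ must pay for unions of $m$, which we prove by replacing connectedness with the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma.

Unions and intersections of halfspaces have been studied mainly through changes of representation. Our constructions use the rational approximation method of Newman (1964) and Beigel et al. (1995), and the Chebyshev amplification that Klivans and Servedio (2008) applied to halfspaces with a margin. One of our lower bounds uses the degree bound of Sherstov (2013). Bun et al. (2021) and Bun and Juvekar (2026) bound the feature dimension needed for an intersection. Chornomaz et al. (2024) use topology to bound the dimension of convex reformulations of learning problems, whereas we allow infinite dimension and bound the margin. Belkin (2018) shows that smooth kernels need very large norms to fit arbitrary labels, whereas our datasets can all be fit with small norm. To our knowledge, neither the reductions nor the matching bounds for Gaussian unions appear in earlier work.

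## 2 Soundness, completeness, and margin in MI classification

Except in Theorem 1, the kernel is $k(x,y)=e^{-|x-y|^2/2}$ on $\mathbb R^d$. Any other fixed bandwidth is obtained by rescaling the instances. A *hyperplane* is a function $f=w+b$, with $w$ in the reproducing kernel Hilbert space (RKHS) and $b\in\mathbb R$. We write
$$\|f\|=\max\{\|w\|,|b|\},\qquad \mathcal H_R=\{f:\|f\|\le R\}.$$
Members of $\mathcal H_R$ are $R$-Lipschitz and bounded by $2R$. Appendix A lists the other facts that we use, (G1)–(G5).

A dataset is a finite collection of labeled bags. An instance may occur in several bags.

**Definition 1** (Consistency) A hyperplane is *consistent* if it is at least $1$ on some instance of each positive bag, and at most $-1$ on every instance of each negative bag. The consistent hyperplanes form the set $\mathcal C$, and $\mathcal C_R=\mathcal C\cap\mathcal H_R$.

When both labels occur, consistency implies $|b|\le\|w\|$. Thus $\mathcal C_R$ consists of the consistent hyperplanes whose margin $1/\|w\|$ is at least $\gamma=1/R$.

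A *convex program* assigns to each dataset a convex feasible region $\mathcal F$ in a normed space, a convex loss $\ell:\mathcal F\to[0,\infty]$, and a continuous map $\mu$ from $\mathcal F$ to hyperplanes. Its zero-loss solutions form a convex set $\mathcal Z$. Following Doran and Ray (2014), it is *sound* if $\mu(\mathcal Z)\subseteq\mathcal C$ for every dataset, and *complete* if $\mathcal C\subseteq\mu(\mathcal Z)$ for every dataset. We omit the regularizer, since a bound on a convex regularizer can be included in $\mathcal F$.

**Definition 2** (Soundness and Completeness with a Margin) A program is *$R'$-sound* if $\mu(\mathcal Z)\subseteq\mathcal C_{R'}$ for every dataset, and *$R$-complete* if $\mathcal C_R\subseteq\mu(\mathcal Z)$ for every dataset. It is *weakly $R$-complete* if $\mathcal Z\neq\emptyset$ whenever $\mathcal C_R\ne\emptyset$.

**Definition 3** (Bagwise Programs) A program is *bagwise* if $\mathcal F$ and $\mu$ do not depend on the dataset, and $\ell$ is a sum of nonnegative convex terms, each determined by one labeled bag.

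Constraints and slack variables that belong to one bag can be absorbed into its term. Programs of either kind may depend on $d$, $R$, and the maximum bag size $m$.

**Definition 4** (Price of Convexity) $\Gamma_d(m,R)$ is the infimum of those $R'$ for which some convex program is $R$-complete and $R'$-sound on datasets with bags of size at most $m$. Restricting to bagwise programs defines $\Gamma^{\rm bag}_d(m,R)$.

**Definition 5** (Unions) Given hyperplanes $f_1,\dots,f_m$, let
$$P=\{x:\max_i f_i(x)\ge1\},\qquad N=\{x:\max_i f_i(x)\le-1\},$$
and let $\sigma$ equal $1$ on $P$ and $-1$ on $N$. A *union* of the $f_i$ is a hyperplane $h$ with $\sigma h\ge1$ on $P\cup N$. We write $U_d(m,R)$ for the least $R'$ such that any $m$ members of $\mathcal H_R$ have a union in $\mathcal H_{R'}$.

Since $\mathcal H_{R'}$ is weakly compact, it contains a union as soon as the inequalities can be met within it on each finite subset of $P\cup N$.

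## 3 Which kernels admit all three properties?

We first settle the question without a margin. Instances with the same feature vector are identified.

**Theorem 1** *A kernel admits a sound, complete, and convex MI program if and only if every finite set of distinct feature vectors is affinely independent. In particular, the Gaussian kernel admits one.*

*Proof* Assume independence, so that hyperplanes interpolate arbitrary values on finite sets. Let $X^-$ be the set of instances in negative bags. If some positive bag is contained in $X^-$, then $\mathcal C=\emptyset$ and we take $\ell\equiv1$. Otherwise let $u$ be a hyperplane equal to $0$ on $X^-$ and $1$ on the other instances. Let $\mathcal F$ contain all hyperplanes, and put
$$\ell(f)=\sum_{x\in X^-}(1+f(x))_+,\qquad \mu(f)=f+u\cdot\max_{B\text{ positive}}\Big(1-\max_{x\in B\setminus X^-}f(x)\Big)_+ .$$
Here and below, a maximum over no positive bags is zero. The map $\mu$ makes each zero-loss $f$ consistent and fixes each consistent $f$, as required. The Gaussian kernel is strictly positive definite, so this case applies to it.

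Conversely, take a minimal affine dependence among feature vectors, with coefficients $a_x\neq0$. The values of a hyperplane at these points are subject only to $\sum_x a_xf(x)=0$. There are at least three points, so we may assume that $a_{x_1},a_{x_2}>0$. Make $\{x_1,x_2\}$ a positive bag, and make each other point a singleton bag labeled by the sign of $a_x$. A consistent hyperplane can have $f(x_1)\ge1$ or $f(x_2)\ge1$, but not both. Hence $\mathcal C$ is a disjoint union of two nonempty closed sets. As in Doran and Ray (2014), it is not a continuous image of a convex set. □

The interpolant $u$ may have an enormous norm, so this program says nothing about the margin.

## 4 Topological analysis of convex MI programs

The lower bounds in this section share one family of datasets. Fix $f_1,\dots,f_m\in\mathcal H_R$ and a finite $X\subseteq P\cup N$, and let $P_i=\{x\in X:f_i(x)\ge1\}$. For nonempty $I\subseteq\{1,\dots,m\}$, the dataset $D_I$ has a negative singleton for each point of $X\cap N$. Its positive bags are the subsets of $X$ of size at most $m$ that meet every $P_i$ with $i\in I$.

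**Lemma 1** *If $i\in I$, then $D_I\subseteq D_{\{i\}}$, and $f_i$ is consistent with both. Every hyperplane consistent with $D_I$ is at least $1$ on all of $P_i$ for some $i\in I$.*

*Proof* The first statement is immediate. If the second failed, we could choose from each $P_i$, $i\in I$, a point where the hyperplane is below $1$. These points would form a violated positive bag. □

The upper bounds share a standard selection argument (Browder 1968).

**Lemma 2** *Assign a convex set $\mathcal V(s)$ of hyperplanes to each point $s$ of a metric space. Suppose that for each $s$, some $h_s$ lies in $\mathcal V(s')$ for all $s'$ in a neighborhood of $s$. Then there is a continuous map $V$ with $V(s)\in\mathcal V(s)$ for all $s$.*

*Proof* Average the $h_s$ using a locally finite partition of unity subordinate to these neighborhoods. □

### 4.1 Arbitrary programs

**Proposition 1** *For $m\ge2$, we have $U_d(2,R)\le\Gamma_d(m,R)\le R+2U_d(2,4R)$.*

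*Proof* Apply an $R$-complete, $R'$-sound program to the dataset $D_{\{1,2\}}$ built from two hyperplanes. Choose $s_1,s_2\in\mathcal Z$ with $\mu(s_i)=f_i$. By Lemma 1, the segment joining them is covered by the two closed sets $\{s:\mu(s)\ge1\text{ on }P_i\}$. Each contains an endpoint, so they meet on the segment. At a common point, $\mu(s)\in\mathcal H_{R'}$ satisfies $\sigma\mu(s)\ge1$ on $X$. Since $X$ was arbitrary, the lower bound follows.

For the upper bound, take $\ell\equiv1$ if $\mathcal C_R=\emptyset$. Otherwise fix $g\in\mathcal C_R$, take $\ell\equiv0$, and let $\mathcal F$ consist of the $f\in\mathcal H_R$ that are at most $-1$ on all negative bags. Let $\mathcal V(f)$ contain the hyperplanes of norm at most $U_d(2,4R)$ that are at most $-1$ on all negative bags, and at least $1$ wherever $f\ge1/2$ or $g\ge1$. A minimum-norm union of $4f$ and $g$ lies in $\mathcal V(f')$ whenever $\|f'-f\|<1/8$. Lemma 2 therefore gives a continuous $V$. Put
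$$t=\min\Big\{1,\ 2\max_{B\text{ positive}}\big(1-\max_B f\big)_+\Big\},\qquad \mu(f)=(1-t)f+2tV(f).$$
Then $\mu$ fixes $\mathcal C_R$, obeys the norm bound, and gives values at most $-1$ on negative bags. If $t<1$, each positive bag has an instance with $f\ge1-t/2$, and there $\mu(f)\ge(1-t)(1-t/2)+2t\ge1$. If $t=1$, then $\mu(f)\ge2$ wherever $g\ge1$. □

This program uses one consistent hyperplane $g$, which may be hard to find. Its purpose is to identify the strongest lower bound that the three properties alone can imply.

### 4.2 Bagwise programs

**Proposition 2** *Every bagwise convex program that is weakly $R$-complete and $R'$-sound for bags of size at most $m$ has $R'\ge U_d(m,R)$. Conversely, for $m,R\ge2$,*
$$\Gamma_d^{\rm bag}(m,R)\le R+4mR\,U_d(m',3R),\qquad m'=O_d(m\log(mR)).$$

*Proof* Choose a zero-loss solution $s_i$ for each $D_{\{i\}}$. In the simplex of probability vectors $t$, define the closed sets
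$$E_i=\Big\{t:\ \mu\Big(\sum_jt_js_j\Big)\ge1\text{ on }P_i\Big\}.$$
Because the program is bagwise, every $s_i$ with $i\in I$ has zero loss on $D_I$, and so do their convex combinations. By soundness and Lemma 1, the face with vertex set $I$ is covered by $\bigcup_{i\in I}E_i$. The KKM lemma (Knaster et al. 1929) states that closed sets covering every face in this way have a common point. The corresponding hyperplane $h\in\mathcal H_{R'}$ has $\sigma h\ge1$ on $X$, which proves the lower bound.

For the converse, let $\mathcal F$ be the set of finitely supported probability measures $s$ on $\mathcal H_R$, with the $\ell_1$ norm. The loss of a labeled bag is the mass of the hyperplanes inconsistent with it. This is linear in $s$.

Fix $s$, and let $E$ be the set of points $x$ with $s\{f:f(x)\ge1\}\ge1/(2m)$. We claim that at most $m'$ atoms of $s$ can be selected so that, at each point of $E$, one of them is nonnegative. There are two cases.

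- If some atom $w+b$ has $b\ge1/2$, select it, and let $E'$ be the part of $E$ where it is negative. Then $|w|\ge1/2$ on $E'$.
- Otherwise select any atom and let $E'=E$. The $s$-average of $w(x)^2$ is then at least $1/(8m)$ on $E'$.

In both cases, (G2) shows that $E'$ meets $O_d(mR^2)$ unit cubes. A maximal $1/R$-separated subset of $E'$ therefore has $O_d(mR^{d+2})$ points. By averaging, some atom is at least $1$ on a $1/(2m)$ fraction of any collection of these points. Greedy selection covers them all with $O_d(m\log(mR))$ atoms, and the Lipschitz bound proves the claim.

Let $\mathcal V(s)$ contain the hyperplanes of norm at most $U_d(m',3R)$ that are at least $1$ where $s\{f:f(x)\ge1\}\ge1/m$, and at most $-1$ where all atoms of $s$ are at most $-1$. Let $h_s$ be a minimum-norm union of the hyperplanes $2f+1$, over the selected atoms $f$. Then $h_s\in\mathcal V(s')$ whenever $\|s'-s\|_1$ is smaller than both $1/(2m)$ and the least mass of an atom of $s$. Take $V$ from Lemma 2, and define the continuous maps
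$$\bar f_s=\sum_fs(f)f,\qquad v(s)=\sum_fs(f)\sup_x|f(x)-\bar f_s(x)|,\qquad \mu(s)=\bar f_s+m\,v(s)V(s).$$
Point masses map to their atoms, so the program is $R$-complete. Since $v\le4R$, the norm bound holds.

Finally, suppose that $s$ has zero loss. On negative bags, both $\bar f_s$ and $V(s)$ are at most $-1$. Each positive bag has an instance $x$ with $s\{f:f(x)\ge1\}\ge1/m$. There $V(s)\ge1$ and $mv(s)\ge1-\bar f_s(x)$, so $\mu(s)\ge1$. □

## 5 How much margin does convexity cost?

It remains to estimate $U_d$. We prove the lower bounds here and construct the matching unions in Appendix B.

### 5.1 Arbitrary programs

**Theorem 2** *Let $m\ge2$ and let $R$ exceed an absolute constant. Then, with absolute implied constants:*

*(a) $\Gamma_1(m,R)\le R^{O(1)}$.*

*(b) $\Gamma_d(m,R)=\exp(\Theta(\log^3R))$ for $2\le d\le\log^2R$. The lower bound holds for all $d\ge2$.*

*(c) $\Gamma_d(m,R)\ge\sqrt d$, so no bound depending only on $R$ holds in all dimensions.*

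We use the following result (Sherstov 2013, Theorem 1.10 of the arXiv version). Suppose that a real polynomial on $\{-1,1\}^n\times\{-1,1\}^n$, with $n$ odd, is positive when at least one of the two blocks has positive sum and negative otherwise. Then its degree is $\Omega(\log n)$.

*Proof* The upper bounds follow from Proposition 1 and Lemmas 4 and 6. For the lower bound in (b), Proposition 1 and (G5) reduce the task to bounding $U_2(2,R)$.

Put $L=\log R$, $\omega=\sqrt L$ and $\tau=L^2$, and choose an odd $n\in[R^{1/4},2R^{1/4}]$. Define
$$f_l(x)=2n\,e^{-|x|^2/(2\tau^2)}\cos(\omega x_l),\qquad l=1,2.$$
By (G4), $\|f_l\|\le4n\tau\sqrt R\le R$. Let $h=w+b$ be a union, and put $M=\max\{\|h\|,R\}$. It suffices to show that $\log M=\Omega(L^3)$, so assume $M\le e^{L^3}$. Consider the periodic function
$$\tilde h(x)=\sum_{v\in(2\pi/\omega)\mathbb Z^2}h(x+v)\,e^{-|x+v|^2/2}.$$

Suppose that $|\cos\omega x_1|\ge1/n$ and $|\cos\omega x_2|\ge1/n$. The translates with $|x+v|\le\tau$ all lie in $P$ if either cosine is positive, and all lie in $N$ otherwise. The translate nearest the origin has Gaussian factor at least $1/2$. Those with $|x+v|>\tau$ contribute $O(MLe^{-\tau^2/4})=o(1)$. Thus $|\tilde h(x)|\ge1/3$, and $\tilde h(x)$ is positive exactly when one of the cosines is.

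In the representation (1) of Appendix A, the Fourier coefficient of $\tilde h$ at $j\in\mathbb Z^2$ is
$$\frac{L}{4\pi^2}\int h(x)e^{-|x|^2/2-i\omega j\cdot x}dx=\frac L{2\pi}\Big(\mathbb E\big[a(\xi)e^{-|\xi-\omega j|^2/2}\big]+be^{-L|j|^2/2}\Big).$$
Since $\mathbb E\,e^{-|\xi-\eta|^2}=\frac13e^{-|\eta|^2/3}$, Cauchy–Schwarz bounds its modulus by $LMe^{-L|j|^2/6}$. Set $K=\sqrt{24(\log M)/L}$. Deleting the terms with $|j|>K$ changes $\tilde h$ by at most
$$LMe^{-LK^2/12}\sum_je^{-L|j|^2/12}=O(L/M)=o(1),$$
so the signs above are preserved.

Average the truncated series over the reflections $x_l\mapsto\pm x_l$. The result is a polynomial of degree at most $2K$ in $\cos\omega x_1$ and $\cos\omega x_2$, with the same signs. Substitute for each cosine the mean of a block of $n$ signs. Sherstov's theorem gives $K=\Omega(L)$, and hence $\log M=LK^2/24=\Omega(L^3)$.

For (c), take $f_1=6k(0,\cdot)-5$ and $f_2=3-6k(0,\cdot)$, both in $\mathcal H_6$. Choose $r,r'$ with $e^{-r^2/2}=2/3$ and $e^{-r'^2/2}=1/3$. For the coordinate vectors $e_i$, the points $0$ and $r'e_i$ lie in $P$, while the points $re_i$ lie in $N$. Let $v_r=\frac1d\sum_ik(re_i,\cdot)$. Expanding the norm gives
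$$\|v_r-e^{-r^2/2}k(0,\cdot)\|^2=(1-e^{-r^2})/d\le1/d,$$
and likewise for $r'$. Every union $w+b$ therefore satisfies
$$4\le\langle w,\ k(0,\cdot)-2v_r+v_{r'}\rangle\le3\|w\|/\sqrt d.\qquad\square$$

Intuitively, a norm of $R$ pays both for oscillation at frequency $\sqrt{\log R}$ and for a polynomial number of distinguishable levels. Taking a union multiplies the frequency by $\log R$. The logarithm of the Gaussian norm grows as the square of the frequency, which gives the exponent three.

### 5.2 Bagwise programs

Define
$$\Lambda(m,R)=\min\{m^2,(mR^2)^{1/3},R\}=\begin{cases}m^2&\text{if } m\le R^{2/5},\\(mR^2)^{1/3}&\text{if }R^{2/5}\le m\le R,\\R&\text{if }m\ge R.\end{cases}$$

**Theorem 3** *Fix $d\ge1$. For all $m\ge2$ and all $R$ exceeding a constant that depends on $d$, both $\log U_d(m,R)$ and $\log\Gamma_d^{\rm bag}(m,R)$ lie between*
$$\Omega(\Lambda(m,R))\quad\text{and}\quad O_d\big(\Lambda(m,R)\log^8(mR)\big).$$
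*The lower bound also holds for bagwise programs that are only weakly $R$-complete.*

*Proof* Lemmas 4 and 7 give $\log U_d(m,R)=O_d(\Lambda\log^6(mR))$. Passing to $(m',3R)$ in Proposition 2 costs a further factor $O_d(\log^2(mR))$.

For the lower bounds, Proposition 2 and (G5) reduce the task to bounding $U_1(m,R)$. Take an integer $q\ge2$ and a number $\tau\in[2,q]$. Cover $[0,q]$ by at most $q/\tau$ intervals $[c-\tau,c+\tau]$. For each center $c$ and each $\theta\in\{0,2/q,\dots,2(q-1)/q\}$, put
$$f_{c,\theta}(x)=2q^2e^{-(x-c)^2/(2\tau^2)}\big(\cos(\pi(x-\theta))-\cos(\pi/q)\big)-1.$$
There are at most $q^2/\tau$ of these hyperplanes, and (G4) bounds their norms by $O(q^2\sqrt\tau)$.

Consider the points $j/q$ with $0\le j\le n:=q^2$. If $j$ is odd, then $j/q-\theta$ is at distance at least $1/q$ from $2\mathbb Z$, so every $f_{c,\theta}(j/q)\le-1$. If $j$ is even, choose $\theta$ with $j/q-\theta\in2\mathbb Z$ and $c$ within $\tau$ of $j/q$. Since $1-\cos(\pi/q)\ge2/q^2$, we get $f_{c,\theta}(j/q)\ge1$. By (G1), any union $h$ therefore has
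$$2^n\le\sum_{j=0}^n(-1)^j\binom nj h(j/q)\le q^{-n}\sup|h^{(n)}|\le q^{-n}n^{n/2}\|h\|=\|h\|.$$

Now choose $q=\max\{2,\lfloor\varepsilon\sqrt\Lambda\rfloor\}$ and $\tau=\max\{2,q^2/m\}$, where $\varepsilon$ is a small absolute constant. Then $q\le m$, so $\tau\le q$, and there are at most $m$ hyperplanes. Their norms are $O(\max\{q^2,q^3/\sqrt m\})$, which is at most $R$ for small $\varepsilon$ and large $R$. Hence $\log U_1(m,R)\ge q^2\log2=\Omega(\Lambda)$. □

### 5.3 A quadratic program for large bags

If weak completeness suffices, a familiar formulation is nearly optimal for $m\ge R$, as long as $m$ is polynomial in $R$. Take the sparse MI program of Bunescu and Mooney (2007) and raise the right-hand side of its balancing constraint to $1$. The zero-loss conditions become
$$h(x)\le-1\ \text{ for }x\text{ in a negative bag},\qquad\frac1{|B|}\sum_{x\in B}h(x)\ge1\ \text{ for each positive bag }B.$$
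With $\mathcal F=\mathcal H_{R'}$ and $\mu$ the identity, this program is bagwise, convex, and $R'$-sound. Minimizing $\|w\|^2$ under the displayed conditions is an ordinary quadratic program.

**Proposition 3** *For $m,R\ge2$, this program is weakly $R$-complete for some $R'=\exp(O_d(R\log^2m))$.*

*Proof* We adapt the amplification argument of Gärtner et al. (2002), using Chebyshev polynomials in place of powers. Choose $n=O(\sqrt R\log m)$ with $T_n(1+1/R)^2\ge4m$. Given $f=w+b\in\mathcal C_R$, consider
$$\Pi=T_n\Big(1+\frac{f+1}{2R}\Big)^2-\frac52 .$$
It is at most $-3/2$ on negative bags, and its average on each positive bag is at least $3/2$. As a polynomial in $w/R$, it has degree $2n$, and its coefficients have absolute sum $e^{O(n)}$. Lemma 3 approximates it within $1/2$ by a hyperplane of norm $e^{O_d(n^2)}$. □

## 6 Conclusion

For the Gaussian kernel, the tradeoff between soundness, completeness, and convexity is a loss of margin. At fixed bandwidth and in fixed dimension $d\ge2$, the loss is quasipolynomial for arbitrary programs. For bagwise programs it grows with the bag size until it is exponential in the inverse margin. Our bounds leave a polylogarithmic gap in the bagwise exponent. They also leave open the price when a program may return a classifier of a different bandwidth.

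## Appendix A: Analytic tools

**The Gaussian RKHS** Let $\xi\sim\mathcal N(0,I_d)$. The RKHS consists of the real functions
$$w(x)=\mathbb E\big[a(\xi)e^{i\xi\cdot x}\big],\qquad\|w\|^2=\mathbb E|a(\xi)|^2<\infty\tag{1}$$
(Wendland 2005, Theorem 10.12). We use the following facts.

**(G1)** Every partial or unit-directional derivative of order $n\ge1$ is bounded by $n^{n/2}\|w\|$. If $d=1$, then $w$ is entire and $|w(z)|\le\|w\|e^{(\operatorname{Im}z)^2}$. Both follow from (1) by Cauchy–Schwarz.

**(G2)** Let $Q$ range over the unit cubes of the integer grid, and let $Q^+$ be the set of points within distance $1$ of $Q$. Then
$$\sum_Q\sup_{Q^+}\big(|w|+|\nabla w|+\|\nabla^2w\|_{\rm op}\big)^2=O_d(\|w\|^2).$$
This follows by summing local Sobolev inequalities, since the norm in (1) dominates every Sobolev norm.

**(G3)** The function $(x-c)^\alpha k(c,x)$ has norm $\sqrt{\alpha!}$ (Steinwart and Christmann 2008, Sect. 4.4).

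**(G4)** For $\tau\ge2$, the function $e^{-|x-c|^2/(2\tau^2)}\cos(\eta\cdot x+\theta)$ has norm at most $(2\tau)^{d/2}e^{|\eta|^2/2}$. Indeed, replace the cosine by a complex exponential. Then $|a|$ is the ratio of the densities of $\mathcal N(\eta,\tau^{-2}I)$ and $\mathcal N(0,I)$, so
$$\mathbb E|a|^2\le\tau^d\,\mathbb E\,e^{|\eta+\xi/\tau|^2/2}\le\tau^de^{|\eta|^2}(1-2/\tau^2)^{-d/2}.$$

**(G5)** $U_d$ is nondecreasing in $d$. Functions on a coordinate subspace extend with the same norm, and restriction does not increase the norm.

**Polynomials** The *weight* of a polynomial is the sum of the absolute values of its coefficients. Weight is subadditive and submultiplicative. The Chebyshev polynomial $T_n$ has weight at most $3^n$ and is bounded by $1$ on $[-1,1]$. It is increasing on $[1,\infty)$, with $T_n(1+\epsilon)\ge\frac12(1+\sqrt{2\epsilon})^n$.

We also use a form of Newman's (1964) approximation. For $M\ge2$ and an integer $j\ge1$, put
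$$\nu(t)=\prod_{l=0}^{\lceil\log_2M\rceil}(1+2^{1-l}t)^{2j},\qquad\delta(t)=\nu(t)+\nu(-t),\qquad r=\nu/\delta .$$
The degrees and the logarithms of the weights of $\nu$ and $\delta$ are $O(j\log M)$. On the real line, $\delta\ge1$ and $0\le r\le1$. For $t\in[1/2,M]$, some $2^{1-l}t$ lies in $[1,2]$, so $\nu(-t)/\nu(t)\le9^{-j}$. Hence
$$r\ge8/9\ \text{ on }[1/2,M],\qquad r\le9^{-j}\ \text{ on }[-M,-1/2].\tag{2}$$

**Lemma 3** *Let $\Pi$ be a polynomial of degree $p\ge1$ and weight at most $W\ge1$, evaluated at functions in the unit ball of the RKHS. Some hyperplane $h$ satisfies $|h-\Pi|\le1/2$ everywhere and $\|h\|\le\exp(O(p(d+\log W)))$.*

*Proof* Multiply independent copies of (1) and condition on the sum of the frequencies. A monomial of degree $j\ge1$ then takes the form $\mathbb E[a(\zeta)e^{i\zeta\cdot x}]$, with $\zeta\sim\mathcal N(0,jI)$ and $\mathbb E|a|^2\le1$. Restricting to $|\zeta|\le s$ causes an error of at most
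$$\Pr(|\zeta|>s)^{1/2}\le2^{d/4}e^{-s^2/(8p)}.$$
On this ball, the density of $\zeta$ is at most $e^{s^2/2}$ times that of $\xi$, so the truncated function has norm at most $e^{s^2/4}$. Choose $s$ to make the error bound $1/(2W)$. Sum over the monomials, and use the constant term as $b$. □

## Appendix B: Constructions of unions

**Lemma 4** *For $m,R\ge2$, we have $\log U_d(m,R)=O(pd+p^2\log R)$, where $p=m\log m\log R$.*

*Proof* Use (2) with $M=2R$ and the least $j$ such that $9^j\ge9m$. Following Beigel et al. (1995), put
$$\Pi=4\prod_i\delta(f_i)\cdot\Big(\sum_ir(f_i)-\frac12\Big).$$
The sum is at least $8/9$ on $P$ and at most $1/9$ on $N$, so $\sigma\Pi\ge3/2$. As a polynomial in the functions $w_i/R$, it has degree $O(p)$ and weight $e^{O(p\log R)}$. Apply Lemma 3. □

The remaining constructions combine local polynomials. From now on, $f_1,\dots,f_m\in\mathcal H_R$, constants may depend on $d$, and $R$ is sufficiently large.

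**Lemma 5** *Let $\rho^2\ge2K+6\log(mR)+d$. Suppose that for each center $c$ of a unit cube there is a polynomial $\Pi_c$ in $(x-c)/\rho$, of degree at most $K$ and weight at most $e^K$, with $\sigma\Pi_c\ge1$ at all points of $P\cup N$ within distance $\rho$ of $c$. Then there is a union of norm at most $e^{\rho^2}$.*

*Proof* Let $u_c=e^{d/8}\Pi_c\,k(c,\cdot)$. Since $K\le\rho^2$, (G3) gives $\|u_c\|\le e^{d/8+K}$. If $|x-c|=t\rho$ with $t\ge1$, then
$$|u_c(x)|\le e^{d/8+K}t^Ke^{-t^2\rho^2/2}\le e^{d/8+K-\rho^2/2}\le(mR)^{-3}.$$
Thus $\sigma u_c\ge-(mR)^{-3}$ on all of $P\cup N$, and $\sigma u_c\ge1$ on the part of $P\cup N$ in the cube centered at $c$.

Let $J$ be the set of centers of cubes on which some $|w_i|$ reaches $1$. By (G2), $|J|=O(mR^2)$, so $|J|\le(mR)^3/4$. Outside these cubes, $\sigma$ takes only one value $\sigma_0$, namely $1$ if $\max_ib_i\ge0$ and $-1$ otherwise. Hence $h=4\sum_{c\in J}u_c+2\sigma_0$ is a union, and it satisfies the norm bound. □

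**Lemma 6** $U_1(2,R)\le R^{O(1)}$.

*Proof* Put $L=\log R$. If $P$ or $N$ is empty, a constant is a union. Otherwise, call a component of $\mathbb R\setminus(P\cup N)$ a *gap* if it has one endpoint in each set. Choose a zero of $\max\{f_1,f_2\}$ in each gap, and let $Z$ be the set of chosen zeros. These are zeros of $f_1f_2$ at distance at least $1/R$ from $P\cup N$, and $\sigma$ changes sign exactly across them.

For $y\in N$ we have $|f_1f_2(y)|\ge1$. Jensen's formula and (G1) give
$$\sum_{z\in Z}\log^+\frac{2\sqrt L}{|y-z|}\le\log(4R^2e^{8L})\le11L.$$
Given any real $x$, let $y$ be a nearest point of $N$. Each gap has an endpoint in $N$, so at most two points of $Z$ are closer to $x$ than $y$ is. All others satisfy $|y-z|\le2|x-z|$, and their sum of $\log^+(\sqrt L/|x-z|)$ is therefore at most $11L$. It follows that each interval of length $\sqrt L$ contains $O(L)$ points of $Z$. It also follows that, for $x\in P\cup N$,
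$$\prod_{z\in Z}\min\{1,|x-z|/\sqrt L\}\ge e^{-11L}(R\sqrt L)^{-2}\ge e^{-14L}.$$

Let $\rho=\kappa\sqrt L$ with $\kappa\ge2$, and put
$$\Pi_c(x)=\pm e^{14L}\prod_{z\in Z,\ |z-c|\le\rho}\frac{x-z}{\sqrt L}.$$
For the appropriate sign, $\sigma\Pi_c\ge1$ at the points of $P\cup N$ within distance $\rho$ of $c$. There are $O(\kappa L)$ factors, each of weight at most $2\kappa$ in $(x-c)/\rho$. We can thus take $K=O(\kappa L\log\kappa)$, and Lemma 5 applies for a large absolute constant $\kappa$. □

**Lemma 7** $\log U_d(m,R)\le A\log^6(mR)$, *where $A=\min\{(mR^2)^{1/3},2R\}$.*

*Proof* Put $\lambda=\log(mR)$ and $\rho=\lambda^3\sqrt A$. Call a pair $(i,Q)$ *heavy* if $|\nabla w_i|$ or $\|\nabla^2w_i\|_{\rm op}$ exceeds $A$ somewhere on $Q^+$, and *light* otherwise. If $A=2R$, there are no heavy pairs, by (G1). Otherwise (G2) bounds their number by $O(mR^2/A^2)=O(A)$.

Fix a center $c$, and let $G$ be the ball of radius $\rho$ about it. Weights below refer to the variable $(y-c)/\rho$. Assign to each $x\in P\cap G$ a pair $(i,Q)$ with $x\in Q$ and $f_i(x)\ge1$, and call $x$ heavy or light accordingly.

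*Light points.* For a light point $x$, define
$$q_x(y)=1+\nabla w_i(x)\cdot(y-x)-3A|y-x|^2.$$
If $|y-x|\le1$, Taylor's theorem gives $q_x(y)\le f_i(y)$. If $|y-x|\ge1$, then $q_x(y)\le1-2A\le-1$. Thus $q_x\le-1$ on $N$. Also, $q_x\ge0$ within distance $1/(4A)$ of $x$, and $q_x\ge-14A\rho^2$ on $G$.

Let $X$ be a maximal $1/(4A)$-separated set of light points, so that $|X|\le e^{O(\lambda)}$. Put
$$S(y)=\frac1{9|X|}\sum_{x\in X}T_n\Big(1+\frac{1+q_x(y)}{14A\rho^2}\Big)^2,$$
with $S=0$ if $X$ is empty. Then $S\ge0$ everywhere and $S\le1/9$ on $N\cap G$. For a suitable $n=O(\lambda\rho\sqrt A)=O(\lambda^4A)$, we have $S\ge1$ at every light point. The argument of $T_n$ has weight $O(1)$, so $S$ has degree $O(n)$ and weight $e^{O(n)}$.

*Heavy points.* Consider a heavy pair $(i,Q)$ such that $Q$ meets $G$, and let $z$ be the center of $Q$. For even $t$, (G1) shows that the Taylor polynomial of $f_i$ at $z$ of degree $t-1$ has error at most
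$$\epsilon(y)=R\big(e^2|y-z|^2/t\big)^{t/2}.$$
Choose $t=O(\lambda)$ so that $\epsilon\le1/4$ on $Q$, and let $p$ be the Taylor polynomial minus $\epsilon$. Then $f_i-2\epsilon\le p\le f_i$. Hence $p\le-1$ on $N$, and $p\ge1/2$ at the points assigned to $(i,Q)$.

By (G1) and $\log\rho=O(\lambda)$, every such $p$ has weight at most $M=e^{O(\lambda^2)}$, so $|p|\le M$ on $G$. Use (2) with this $M$, and with $j=O(\lambda)$ large enough that $\sum_pr(p)\le1/9$ on $N\cap G$. Each of $\nu(p)$ and $\delta(p)$ has degree $O(\lambda^4)$ and weight $e^{O(\lambda^5)}$.

*Combination.* Define the polynomial
$$\Pi_c=4\prod_p\delta(p)\cdot\Big(S+\sum_pr(p)-\frac12\Big).$$
The quantity $S+\sum_pr(p)$ is at most $2/9$ on $N\cap G$ and at least $8/9$ on $P\cap G$. Therefore $\sigma\Pi_c\ge1$ on both sets. Since there are $O(A)$ heavy pairs, the degree of $\Pi_c$ and the logarithm of its weight are at most some $K=O(\lambda^5A)$. As $\rho^2=\lambda^6A$, Lemma 5 applies for large $R$. □

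## References

- Andrews, S., Tsochantaridis, I., & Hofmann, T. (2003). Support vector machines for multiple-instance learning. In *Advances in neural information processing systems* (pp. 561–568).
- Beigel, R., Reingold, N., & Spielman, D. (1995). PP is closed under intersection. *Journal of Computer and System Sciences*, 50(2), 191–202.
- Belkin, M. (2018). Approximation beats concentration? An approximation view on inference with smooth radial kernels. In *Conference on learning theory*. arXiv:1801.03437.
- Browder, F. E. (1968). The fixed point theory of multi-valued mappings in topological vector spaces. *Mathematische Annalen*, 177, 283–301.
- Bun, M., & Juvekar, M. (2026). UPP$^{\rm cc}$ is not closed under intersection. arXiv:2610.37634.
- Bun, M., Mande, N. S., & Thaler, J. (2021). Sign-rank can increase under intersection. *ACM Transactions on Computation Theory*, 13(4).
- Bunescu, R., & Mooney, R. (2007). Multiple instance learning for sparse positive bags. In *Proceedings of the international conference on machine learning* (pp. 105–112).
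- Chornomaz, B., Moran, S., & Waknine, T. (2024). On reductions and representations of learning problems in Euclidean spaces. arXiv:2411.10784.
- Dietterich, T. G., Lathrop, R. H., & Lozano-Pérez, T. (1997). Solving the multiple instance problem with axis-parallel rectangles. *Artificial Intelligence*, 89(1–2), 31–71.
- Doran, G., & Ray, S. (2014). A theoretical and empirical analysis of support vector machine methods for multiple-instance classification. *Machine Learning*, 97, 79–102.
- Gärtner, T., Flach, P., Kowalczyk, A., & Smola, A. (2002). Multi-instance kernels. In *Proceedings of the international conference on machine learning* (pp. 179–186).
- Klivans, A. R., & Servedio, R. A. (2008). Learning intersections of halfspaces with a margin. *Journal of Computer and System Sciences*, 74(1), 35–48.
- Knaster, B., Kuratowski, C., & Mazurkiewicz, S. (1929). Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe. *Fundamenta Mathematicae*, 14, 132–137.
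- Newman, D. J. (1964). Rational approximation to |x|. *Michigan Mathematical Journal*, 11(1), 11–14.
- Sherstov, A. A. (2013). The intersection of two halfspaces has high threshold degree. *SIAM Journal on Computing*, 42(6), 2329–2374. arXiv:0910.1862.
- Steinwart, I., & Christmann, A. (2008). *Support vector machines*. New York: Springer.
- Wendland, H. (2005). *Scattered data approximation*. Cambridge: Cambridge University Press.
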